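\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[english]{babel}

\newcommand{\mean}{\operatorname{\mathbb{E}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\GG}{\boldsymbol{\Gamma}}
\newcommand{\nt}{n_{\text{t}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}{\noindent{\bf Proof} }{\hfill $\square$ \medskip}
\newcounter{exampleno}
\newenvironment{example}{\medskip\refstepcounter{exampleno}\noindent{\bf Example \arabic{exampleno}} }{\hfill $\square$ \medskip}

\title{Completely random tessellations built on curves\\ and a sharp counting bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
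Kiêu, Adamczyk-Chauvat, Monod and Stoica based their completely random T-tessellation on an integrability theorem for Poisson lines. That theorem is extended here to finite random patterns of simple arcs in general position, under a condition on the tail of the number of arcs. L-vertices are allowed, and so are X-vertices with a weight $z<1$. If two arcs meet at most $s$ times, the largest weighted number of configurations on $k$ arcs is shown to be $(s/(1-z))^kB_k\,e^{O(k/\log k)}$, where $B_k$ is the Bell number. In particular, the largest number of T-tessellations on $k$ lines is $B_k\,e^{O(k/\log k)}$. This closes the exponential gap left by the bounds of Kahn. We deduce the exact threshold for integrability over all such patterns with a given size distribution, the critical case aside, and the worst-case order of the logarithm of the normalizing constant for Poisson patterns. Poisson arcs of unbounded degree are covered when the degree has all exponential moments. For $z=1$, integrability fails already for Poisson lines.
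\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Tessellations with T-shaped vertices are used for representing structures such as agricultural landscapes \cite{landscape}. A reference model was proposed by Kiêu, Adamczyk-Chauvat, Monod and Stoica \cite{kams}. It gives equal weights to the T-tessellations of a convex polygon $D$ that have one segment on each line of a Poisson line process $\mathbf{L}$. Gibbs models are then specified by their densities. The whole construction rests on Theorem~1 of \cite{kams}: if a functional $F$ is stable, that is $0\leq F(T)\leq K^k$ when $T$ has $k$ internal segments, then
\begin{equation}
  \label{eq:source}
  \mean\sum_{T\in\mathcal{T}(\mathbf{L})}F(T)<\infty,
\end{equation}
where $\mathcal{T}(\mathbf{L})$ is the set of T-tessellations supported by $\mathbf{L}$. (That theorem is stated for powers of $F$. Non-negative powers are again stable and negative ones require a lower bound on $F$, so exponents are omitted here.)

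The proof of \eqref{eq:source} relies on the work of Kahn \cite{kahn} on the largest number $\cN(k)$ of T-tessellations supported by $k$ lines. He showed that, for any $\epsilon>0$,
\begin{equation}
  \label{eq:kahn}
  \left(\frac{k}{\log k}\right)^{k-k/\log k}\leq\cN(k)\leq
  C_\epsilon^k\left(\frac{k}{(\log k)^{1-\epsilon}}\right)^{k-k/\log k}.
\end{equation}
He also observed that \eqref{eq:source} carries over to anisotropic and inhomogeneous Poisson lines. Optimizing an intermediate estimate in his proof gives $\cN(k)\leq(Ck/\log k)^k$ with an unspecified $C$. We know of no better bounds. Kahn's encoding follows the segments along a time axis, and it is designed for straight lines and T-vertices.

Our aim is to free \eqref{eq:source} from its three structural hypotheses (Poisson distribution, straight lines, T-vertices only) and to determine how far stability can be relaxed. Lines are replaced by arcs in general position, any two of which meet at most $s$ times. Segments may form corners, and they may cross at the price of a factor $z<1$ per crossing. In this setting the extremal counting problem is solved up to a factor $e^{O(k/\log k)}$. For T-tessellations on lines, the result is
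\begin{equation*}
  \cN(k)=B_k\,e^{O(k/\log k)},\quad\text{so that}\quad
  \cN(k)^{1/k}\sim\frac{k}{e\log k},
\end{equation*}
where $B_k$ is the number of partitions of a set of size $k$. Extending the framework of \cite{kams} to other vertex types is one of the problems raised in that paper. Its integrability part is settled here for L- and X-vertices, and on lines for I-vertices too.

Several ingredients come from earlier work. Counting by the removal and reinsertion of an element of low degree is due to Santos and Seidel \cite{santos}. It was applied by Ackerman, Barequet and Pinter \cite{abp} to rectangulations with one segment through each of $k$ given points, see also \cite{ashbach}. Proposition~\ref{prop:pinned} below extends their exponential bound to curves and to other vertex types. Our lower bound is a variation on Kahn's grid example. One step of the upper bound (Lemma~\ref{lem:trunks}) is in the spirit of the method of Kleitman and Winston \cite{kw} for counting independent sets. Graphs with various vertex types were built on Poisson lines by Arak, Clifford and Surgailis \cite{acs}, with specially tuned weights that include a penalty on the length. For polygonal fields whose internal vertices are all corners, Schreiber \cite{schreiber} showed that no such penalty is needed for integrability.

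Only finite patterns are considered. Statements of optimality refer to the worst case within a class of patterns, except where a particular process is named.

Section~\ref{sec:space} defines configurations and an erasure operator, from which two preliminary bounds are obtained. The sharp counting bound is stated in Section~\ref{sec:count}. Section~\ref{sec:random} contains the extensions of \eqref{eq:source}, first to arbitrary random patterns and then to Poisson patterns, whose degrees may be unbounded. Examples of Gibbs models are given in Section~\ref{sec:gibbs}. Random patterns are written in bold type. The longer proofs are gathered in the appendices.

\section{The space of configurations}
\label{sec:space}

A \emph{curve} is a simple compact arc in the plane. It is given an orientation, so that its subarcs have an initial and a terminal end.

\begin{definition}
  A \emph{pattern} is a finite set $\Gamma$ of curves such that two curves have finitely many common points, no point lies on three curves and no end of a curve lies on another curve. A point lying on two curves is a \emph{node}. For an integer $s\geq1$, the pattern is an \emph{$s$-pattern} if any two curves share at most $s$ nodes.
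\end{definition}

A function $a:\Gamma\to[1,\infty)$ is called a \emph{degree function} if
\begin{equation*}
  |\gamma\cap\gamma'|\leq a(\gamma)a(\gamma')\quad\text{for all distinct }\gamma,\gamma'\in\Gamma.
\end{equation*}
For $S\subset\Gamma$, put $a(S)=\sum_{\gamma\in S}a(\gamma)$. The constant $s$ is a degree function of any $s$-pattern. Other examples are the number of sides for polygonal lines and, by Bézout's theorem, the degree for arcs of distinct irreducible algebraic curves.

\begin{definition}
  A \emph{configuration} $G$ on $\Gamma$ consists of one non-degenerate closed subarc $\sigma_\gamma$ of each curve $\gamma\in\Gamma$, called its \emph{segment}, such that each end of $\sigma_\gamma$ is an end of $\gamma$ or lies on another segment. A point common to two segments is an \emph{L-vertex}, a \emph{T-vertex} or an \emph{X-vertex} according as it is an end of both, of one or of neither.
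\end{definition}

Let $\cG(\Gamma)$ be the set of configurations on $\Gamma$ and let $X(G)$ be the number of X-vertices of $G$. For $z\in[0,1]$, the \emph{weight} of $G$ is $z^{X(G)}$, with $0^0=1$. The total weight is
\begin{equation*}
  W_z(\Gamma)=\sum_{G\in\cG(\Gamma)}z^{X(G)}.
\end{equation*}
The number of configurations with only T-vertices is denoted by $\nt(\Gamma)$. Such a configuration is obtained by drawing the curves one after another from their initial ends, each until it is blocked. Hence $1\leq\nt(\Gamma)\leq W_0(\Gamma)\leq W_z(\Gamma)$.

The chords cut from $D$ by lines in general position form a $1$-pattern, and $\nt$ is then the number of T-tessellations supported by these lines. By \cite[Lemma 3.1]{kahn}, any $k$ lines can be replaced by $k$ lines whose crossings with one another and with the boundary are all distinct, without lowering that number. Thus $\cN(k)$ is the maximum of $\nt$ over patterns of $k$ chords.

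Our basic operator is the \emph{erasure} of a curve $\gamma$ from a configuration $G$. First $\sigma_\gamma$ is deleted. The ends of other segments that lay on it are then treated one at a time, in their order along $\gamma$. Each is pushed outwards along its own curve until it meets another of the current segments or reaches the end of the curve. The result is denoted by $G\ominus\gamma$. For a T-tessellation, this is a series of flips followed by a merge, in the terminology of \cite{kams}. The following properties hold.
\begin{enumerate}
\item[(E1)] $G\ominus\gamma$ is a configuration on $\Gamma\setminus\{\gamma\}$.
\item[(E2)] Each of its segments contains the corresponding segment of $G$. The two are equal if the latter has no end on $\sigma_\gamma$.
\item[(E3)] Its X-vertices are the X-vertices of $G$ that do not lie on $\sigma_\gamma$.
\end{enumerate}
The first two are immediate. For the third, note that only ends lying on $\sigma_\gamma$ are moved, so the vertices outside $\sigma_\gamma$ keep their types. A new vertex appears only where a moving end stops, and that end does not move again.

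Repeated erasures yield the next two bounds, both proved in Appendix~\ref{app:erasure}. In these statements $z\in[0,1)$, the pattern $\Gamma$ has $k\geq1$ curves and a degree function $a$, and $C\geq1$ depends only on $z$.

\begin{proposition}
  \label{prop:pinned}
  Let a point $p_\gamma$ be given on each curve $\gamma\in\Gamma$. The configurations such that $p_\gamma\in\sigma_\gamma$ for all $\gamma$ have total weight at most $C^{a(\Gamma)}$.
\end{proposition}

\begin{proposition}
  \label{prop:degree}
  The total weight satisfies
  \begin{equation*}
    W_z(\Gamma)\leq C^{a(\Gamma)}\sum_{\gamma\in\Gamma}\ \sum_{S\subset\Gamma\setminus\{\gamma\}}
    a(\gamma)^{|S|}\,\bigl(1+a(S)\bigr)^{k-1-|S|}.
  \end{equation*}
\end{proposition}

\section{The number of configurations on a pattern}
\label{sec:count}

For an integer $s\geq1$ and $z\in[0,1)$, put
\begin{equation*}
  \kappa=\frac{s}{1-z}.
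\end{equation*}

\begin{theorem}
  \label{thm:count}
  Let $s\geq1$ and $z\in[0,1)$. There is a constant $C=C(s,z)$ such that the following holds for all $k\geq2$.
  \begin{enumerate}
  \item Every $s$-pattern $\Gamma$ with $k$ curves satisfies
    \begin{equation*}
      W_z(\Gamma)\leq\kappa^kB_k\,e^{Ck/\log k}.
    \end{equation*}
  \item There is an $s$-pattern $\Gamma_k$ with $k$ curves such that
    \begin{equation*}
      W_z(\Gamma_k)\geq\kappa^kB_k\,e^{-Ck/\log k}.
    \end{equation*}
    If $s=1$, it can be made of chords of $D$. If $z=0$, the same lower bound holds for $\nt(\Gamma_k)$.
  \end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:count}. The lower bound comes from a grid in which about $k/\log k$ disjoint curves are kept whole, while each of the others carries a short segment. For the upper bound, every configuration is divided into a core and a set of pairwise disjoint short segments. Proposition~\ref{prop:pinned} is applied to the core alone, so that its constant is not paid for every curve.

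Taking $s=1$ and $z=0$ gives the following improvement of \eqref{eq:kahn}. The expansion is read from Equation~\eqref{eq:bell} in the appendix.

\begin{corollary}
  \label{cor:lines}
  The largest number of T-tessellations of $D$ on $k$ lines is $\cN(k)=B_k\,e^{O(k/\log k)}$. Equivalently,
  \begin{equation*}
    \log\cN(k)=k\log k-k\log\log k-k+\frac{k\log\log k}{\log k}+O\left(\frac{k}{\log k}\right).
  \end{equation*}
\end{corollary}

Since the upper bound holds for $W_0$, this expansion is unchanged if L-vertices are allowed, or if lines are replaced by arbitrary $1$-patterns.

\section{Completely random configurations}
\label{sec:random}

Let $\GG$ be a random pattern. The sums and counts formed from it below are assumed to be measurable. By analogy with \cite{kams}, the \emph{completely random configuration} on $\GG$ with crossing weight $z$ has distribution
\begin{equation}
  \label{eq:mu}
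  \mu_z(A)=Z^{-1}\mean\sum_{G\in\cG(\GG)}z^{X(G)}\mathbf{1}_A(G),\qquad Z=\mean W_z(\GG),
\end{equation}
provided that $Z$ is finite. The next theorem replaces both the Poisson hypothesis and stability by a single condition.

\begin{theorem}
  \label{thm:general}
  Let $s\geq1$ and $z\in[0,1)$. Let $(p_k)$ be a probability distribution on the non-negative integers, let $(f_k)$ be non-negative real numbers, and put
  \begin{equation*}
    \theta=\limsup_{k\to\infty}\frac{k}{\log k}\,(p_kf_k)^{1/k}.
  \end{equation*}
  \begin{enumerate}
  \item Suppose that $\theta<e(1-z)/s$. Then
    \begin{equation}
      \label{eq:integrable}
      \mean\sum_{G\in\cG(\GG)}z^{X(G)}F(G)<\infty
    \end{equation}
    for every random $s$-pattern $\GG$ whose size has distribution $(p_k)$, and every functional $F$ such that $0\leq F(G)\leq f_k$ when $G$ has $k$ segments.
  \item Suppose that $\theta>e(1-z)/s$. Then \eqref{eq:integrable} fails for some such $\GG$ and $F$. If $s=1$ and $z=0$, it fails for a line process and a functional supported by T-tessellations.
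  \end{enumerate}
\end{theorem}

\begin{proof}
  By Equation~\eqref{eq:bell}, $B_k^{1/k}\sim k/(e\log k)$. Hence the $k$-th roots of the numbers $p_kf_k\kappa^kB_ke^{\pm Ck/\log k}$ have upper limit $\theta\kappa/e$. The first statement follows from the upper bound of Theorem~\ref{thm:count} and the root test. For the second one, take $\GG=\Gamma_k$ with probability $p_k$, and $F=f_k$ on configurations with $k$ segments. If $z=0$, multiply $F$ by the indicator that all vertices are T-vertices.
\end{proof}

In particular, \eqref{eq:integrable} holds for all stable functionals and all random $s$-patterns with size distribution $(p_k)$ if and only if $p_k^{1/k}=o(\log k/k)$. For T-tessellations on lines, this qualitative consequence can also be extracted from Kahn's proof. The value of the threshold cannot.

Let us now turn to Poisson patterns. Let $\Lambda$ be a finite measure on curves, with total mass $\lambda$, such that the Poisson process $\GG$ with intensity $\Lambda$ is almost surely a pattern. When the number of intersections of two curves is bounded, finiteness can be replaced by an estimate.

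\begin{theorem}
  \label{thm:poisson}
  Let $s\geq1$ and $z\in[0,1)$. There is a constant $C=C(s,z)$ with the following properties. If the Poisson process $\GG$ is almost surely an $s$-pattern, then for all $K>0$
  \begin{equation*}
    \log\mean\left[K^{|\GG|}W_z(\GG)\right]\leq C\exp\left(\frac{sK\lambda}{1-z}\right).
  \end{equation*}
  Conversely, for each $\lambda\geq C$ there is a Poisson $s$-pattern with mean size $\lambda$ such that
  \begin{equation*}
    \log\mean W_z(\GG)\geq C^{-1}\exp\left(\frac{s\lambda}{1-z}\right).
  \end{equation*}
\end{theorem}

The proof, in Appendix~\ref{app:poisson}, uses the full precision of Theorem~\ref{thm:count}: an error term of larger order than $k/\log k$ would not yield matching bounds.

The number of intersections need not be bounded, however. Denote by
\begin{equation*}
  \rho(\gamma)=\int|\gamma\cap\gamma'|\;\Lambda(d\gamma')
\end{equation*}
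the mean number of points at which $\GG$ meets a given curve $\gamma$.

\begin{theorem}
  \label{thm:degree}
  Let $z\in[0,1)$, and let $a$ be a measurable function on curves which is almost surely a degree function of the Poisson pattern $\GG$. Each of the following statements implies the next one.
  \begin{enumerate}
  \item $\int e^{ua}\,d\Lambda<\infty$ for all $u>0$.
  \item $\mean[K^{a(\GG)}W_z(\GG)]<\infty$ for all $K\geq1$.
  \item $\mean[K^{|\GG|}\nt(\GG)]<\infty$ for all $K\geq1$.
  \item $\int e^{u\rho}\,d\Lambda<\infty$ for all $u>0$.
  \end{enumerate}
  In particular, they are equivalent if $a\leq c(1+\rho)$ $\Lambda$-almost everywhere for some constant $c$.
\end{theorem}

The third statement is the exact analogue of \eqref{eq:source}. Theorem~\ref{thm:degree} is derived from Proposition~\ref{prop:degree} in Appendix~\ref{app:degree}.

Finally, the restriction $z<1$ cannot be dropped, even for lines.

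\begin{proposition}
  \label{prop:zone}
  Let $\GG$ be the pattern of chords cut from $D$ by the unit Poisson line process. Then $\mean[\tau^{|\GG|}W_1(\GG)]=\infty$ for every $\tau>0$.
\end{proposition}

\begin{proof}
  Choose disjoint sets $U$ and $V$ of lines, both of positive measure, such that each line of $U$ crosses each line of $V$ in the interior of $D$. Consider the event that $\GG$ consists of $n$ chords from $U$ and $2n$ chords from $V$. Its probability is at least $c^n/(n!\,(2n)!)$ for some $c>0$ and all $n\geq2$. On this event, keep the chords from $U$ whole. On each chord from $V$, take the segment between any two of its $n$ crossings with them. This gives $\binom{n}{2}^{2n}$ configurations. The expectation is therefore at least $\tau^{3n}c^n\binom{n}{2}^{2n}/(n!\,(2n)!)$, which tends to infinity with $n$.
\end{proof}

\section{Gibbsian extensions}
\label{sec:gibbs}

Suppose that $Z$ is finite. Any non-negative functional $F$ for which the expectation in \eqref{eq:integrable} is finite and positive is the unnormalized density of a Gibbs model with respect to $\mu_z$. Here are four examples, all with $z<1$.

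\begin{example}
  Consider the unit Poisson line process on $D$, for which $\lambda=l(D)/\pi$, where $l(D)$ is the perimeter. Then $p_k^{1/k}\sim e\lambda/k$. By Theorem~\ref{thm:general}, stability can be relaxed to
  \begin{equation*}
    F(G)\leq\bigl(K\log(k+2)\bigr)^k\quad\text{with}\quad K<\frac{\pi(1-z)}{l(D)},
  \end{equation*}
  where $k$ is the number of segments of $G$. Arbitrary positive weights can be given to T- and L-vertices, since there are at most $2k$ of them.
\end{example}

\begin{example}
  On the same lines, allow segments to have loose ends (I-vertices), located anywhere on their chords away from the nodes and integrated with respect to length. Push these ends outwards in a fixed order, as in an erasure. This produces a configuration with the same X-vertices. The original graph is recovered by stating, for each of the $2k$ ends, either that it has not moved or where it was. The total weight on $k$ chords is thus at most $(1+\operatorname{diam}D)^{2k}W_z(\Gamma)$. Hence every stable functional of graphs with I-, L-, T- and X-vertices is integrable.
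\end{example}

\begin{example}
  Arcs of distinct circles in general position form a $2$-pattern. Stable Gibbs models with circular edges are therefore well defined on any such random pattern with $p_k^{1/k}=o(\log k/k)$. No independence between the arcs is required.
\end{example}

\begin{example}
  Add to the Poisson chords of $D$ an independent finite Poisson process of simple polygonal lines in $D$, whose sides have length at least $\epsilon>0$. Assume that the union is almost surely a pattern, and let $a$ be the number of sides. By Crofton's formula, $\rho\geq2\epsilon a/\pi$ for the polygonal lines. Theorem~\ref{thm:degree} then shows that all stable functionals are integrable if and only if the number of sides has all exponential moments.
\end{example}

\section{Discussion}

The integrability theorem of \cite{kams} turns out to depend on very little geometry. Apart from the examples, the proofs only use the order of the nodes along each curve and the number of nodes shared by two curves. In the worst case, these enter the growth rate only through $\kappa=s/(1-z)$. Some questions are left unanswered:
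\begin{itemize}
\item Does $k^{-1}\log k\,\log(\cN(k)/B_k)$ converge? Corollary~\ref{cor:lines} only shows that it is bounded. This term matters in the critical case of Theorem~\ref{thm:general}.
\item Can closed curves be included?
\item What is the right statement for Y-vertices? They require three concurrent curves, and hence a reference measure different from \eqref{eq:mu}.
\end{itemize}

\appendix

\section{Proof of Propositions \ref{prop:pinned} and \ref{prop:degree}}
\label{app:erasure}

Let $G'$ be a configuration on $\Gamma\setminus\{\gamma\}$. The points where its segments meet $\gamma$ are called \emph{cut points}. They divide $\gamma$ into \emph{pieces}. If $G\ominus\gamma=G'$, then by (E2) each end of $\sigma_\gamma$ is a cut point or an end of $\gamma$. Thus $\sigma_\gamma$ is a union of consecutive pieces.

\begin{lemma}
  \label{lem:insertion}
  Fix $G'$, a point $p\in\gamma$ and a real $u\geq1$. Consider the configurations $G$ such that $G\ominus\gamma=G'$, $p\in\sigma_\gamma$, and $\sigma_\gamma$ contains at most two ends of other segments, whose curves meet $\gamma$ at most $u$ times each. Their total weight is at most $c_zu^4z^{X(G')}$, where
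  \begin{equation*}
    c_z=9\sum_{j\geq0}(j+4)^4z^j.
  \end{equation*}
\end{lemma}

\begin{proof}
  Suppose that $G$ has $j$ X-vertices on $\sigma_\gamma$, so that $X(G)=X(G')+j$ by (E3). Put $R=j+2u+2$. Consider a cut point interior to $\sigma_\gamma$, and the other curve through it. If the segment of that curve in $G$ has no end on $\sigma_\gamma$, the point is an X-vertex of $G$, by (E2). There are at most $2u$ other interior cut points. Hence $\sigma_\gamma$ has $r\leq R-2$ interior cut points, and at most $R$ cut points in all.

  There are at most $R$ values of $r$. For each of them, at most $r+2\leq R$ unions of $r+1$ consecutive pieces contain $p$. So there are at most $R^2$ choices for $\sigma_\gamma$.

  Given $\sigma_\gamma$, the configuration $G$ is recovered from $G'$ by moving back at most two ends. Such an end is specified by its position in $G$, which is a cut point on $\sigma_\gamma$ and identifies the curve, and by stating whether it is initial or terminal. This leaves at most $(2R+1)^2\leq9R^2$ choices. It remains to use $R\leq u(j+4)$ and to sum over $j$.
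\end{proof}

Put $A=a(\Gamma)$, so that $k\leq A$. In a configuration on $i$ of the curves of $\Gamma$, call a segment \emph{light} if it contains at most two ends of other segments, and if these ends belong to curves of degree at most $12A/i$. There are $2i$ ends, and each lies on at most one other segment. So at most $2i/3$ segments contain three ends or more. Fewer than $i/12$ curves have degree greater than $12A/i$, and their ends lie on fewer than $i/6$ segments. Therefore at least $i/6$ segments are light.

Given an ordering $(\gamma_1,\ldots,\gamma_k)$ of $\Gamma$ and $G\in\cG(\Gamma)$, define $G_k=G$ and $G_{i-1}=G_i\ominus\gamma_i$. The ordering is \emph{admissible} for $G$ if the segment of $\gamma_i$ is light in $G_i$ for every $i$. Choosing $\gamma_k,\gamma_{k-1},\ldots$ in turn shows that each $G$ has at least $k!/6^k$ admissible orderings. By double counting, in order to bound the weight of a set of configurations, it is enough to fix an arbitrary ordering, to bound the weight of the members for which it is admissible, and to multiply by $6^k\leq6^A$.

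\begin{lemma}
  \label{lem:sequence}
  Fix an ordering. For each $i$ and each configuration $G'$ on $\{\gamma_1,\ldots,\gamma_{i-1}\}$, let $\Pi_i(G')$ be a subset of $\gamma_i$ with at most $\pi_i$ points. Consider the configurations $G$ for which the ordering is admissible and, for every $i$, the segment of $\gamma_i$ in $G_i$ meets $\Pi_i(G_{i-1})$. Their total weight is at most $C^A\prod_i\pi_i$, where $C$ depends only on $z$.
\end{lemma}

\begin{proof}
  Build $G_1,\ldots,G_k$ successively. At step $i$, apply Lemma~\ref{lem:insertion} to each point of $\Pi_i(G_{i-1})$, with $u=12a(\gamma_i)A/i$. The total weight is at most
  \begin{equation*}
    \prod_{i=1}^k\pi_i\,c_z\left(\frac{12a(\gamma_i)A}{i}\right)^4.
  \end{equation*}
  The result follows because $k\leq A$, $\prod_ia(\gamma_i)\leq e^A$ and $A^k/k!\leq e^A$.
\end{proof}

By (E2), the segment of $\gamma_i$ in $G_i$ contains its segment in $G_j$ for all $j\geq i$. Proposition~\ref{prop:pinned} thus follows from Lemma~\ref{lem:sequence} with $\Pi_i=\{p_{\gamma_i}\}$.

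For Proposition~\ref{prop:degree}, fix an ordering and let it be admissible for $G$. Let $S_i$ be the set of curves whose segments in $G_{i-1}$ meet $\gamma_i$. Choose an index $j$ that maximizes $a(S_j)$, and put $\gamma=\gamma_j$ and $S=S_j$. We bound the weight of the configurations that lead to a given pair $(\gamma,S)$.
\begin{itemize}
\item If $\gamma_i\in S$, then $i\leq j-1$, and the segment of $\gamma_i$ in $G_i$ contains its segment in $G_{j-1}$. It therefore meets $\Pi_i=\gamma_i\cap\gamma$. Take $\pi_i=a(\gamma_i)a(\gamma)$.
\item If $\gamma_i\notin S$, take $\pi_i=a(\gamma_i)(1+a(S))$. The configuration $G_{i-1}$ divides $\gamma_i$ into at most $1+a(\gamma_i)a(S_i)\leq\pi_i$ pieces. Let $\Pi_i(G')$ consist of one point in each piece if $G'$ yields at most $\pi_i$ pieces, and let it be empty otherwise.
\end{itemize}
Lemma~\ref{lem:sequence} bounds this weight by $C^Ae^Aa(\gamma)^{|S|}(1+a(S))^{k-|S|}$. Since $1+a(S)\leq e^A$, summing over $(\gamma,S)$ proves Proposition~\ref{prop:degree}.

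\section{Proof of Theorem \ref{thm:count}}
\label{app:count}

In this appendix, constants depend only on $s$ and $z$. A curve of an $s$-pattern of size $k$ has at most $s(k-1)$ nodes, so that
\begin{equation}
  \label{eq:trivial}
  1\leq W_z(\Gamma)\leq|\cG(\Gamma)|\leq(2sk)^{2k}.
\end{equation}
We may therefore assume that $k$ is large. Let $m$ be the least integer such that $m\log m\geq k$. Then
\begin{equation}
  \label{eq:m}
  m\sim\frac{k}{\log k},\qquad e^{k/m}\leq m,\qquad m^m=e^{k+O(\log k)}.
\end{equation}
Recall Dobi\'nski's formula $B_k=e^{-1}\sum_{j\geq0}j^k/j!$. The term $j=m$ is at least $m^{k-m}$. In the other direction, the inequality $y\leq e^{y-1}$ gives $j^k\leq m^ke^{k(j/m-1)}\leq(m/e)^km^j$. Hence
\begin{equation}
  \label{eq:bell}
  B_k=(m/e)^k\,e^{O(m)},\qquad
  \log m=\log k-\log\log k+\frac{\log\log k}{\log k}+O\left(\frac{1}{\log k}\right),
\end{equation}
the second formula being a consequence of $m\log m=k+O(\log k)$. It must be shown that the extremal weight is $\beta^ke^{O(m)}$, where $\beta=\kappa m/e$.

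\subsection{The lower bound}
\label{app:lower}

Consider a zigzag over $[0,s]$, made of $s$ straight sides that run alternately up and down between heights $-1$ and $1$. Call \emph{meanders} its vertical translates by less than $1/4$. Call \emph{bars} the sets $[-1,s+1]\times\{y\}$ with $|y|<1/4$. Distinct bars are disjoint, distinct meanders are disjoint, and each bar meets each meander exactly $s$ times. If $s=1$, one may use instead two families of parallel chords of $D$ that all cross in its interior.

Take $j$ bars and $r$ meanders, and keep the bars whole. Each meander is divided into $sj+1$ pieces. Any $i+1$ consecutive pieces form a possible segment, which carries $i$ X-vertices. The choices on different meanders are independent. So the total weight is at least $w_j^r$, where
\begin{equation}
  \label{eq:wj}
  w_j=\sum_{i=0}^{sj}(sj+1-i)z^i\geq\sum_{i\geq0}(sj+1-i)z^i\geq\kappa j-\frac{z}{(1-z)^2}.
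\end{equation}
Let $\Gamma_k$ have $m$ bars and $k-m$ meanders. By \eqref{eq:m} and \eqref{eq:wj},
\begin{equation*}
  W_z(\Gamma_k)\geq(\kappa m)^{k-m}e^{-O(k/m)}\geq\beta^ke^{-O(m)}.
\end{equation*}
If $z=0$, only the terms $i=0$ contribute, and the corresponding configurations have only T-vertices.

\subsection{The core of a configuration}

Let $\Gamma$ be any $s$-pattern with $k$ curves. By \eqref{eq:trivial}, the configurations with more than $k^{4/3}$ X-vertices have total weight at most $1$ when $k$ is large. They are discarded from now on. Each remaining configuration has at most $k^{4/3}+2k$ vertices.

Number the nodes of each curve along that curve. Those with numbers $m,2m,\ldots$ are its \emph{milestones}. A segment is \emph{long} if it contains a milestone of its own curve, and \emph{short} otherwise. The \emph{trunk} of a long segment is the subarc between its first and last milestones. It may be a single point, and it is always regarded as attached to its curve. A short segment contains fewer than $m$ nodes. A long segment contains fewer than $m$ nodes on either side of its trunk.

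Let $G$ be a configuration. Choose a maximal family of pairs of short segments such that the two segments of a pair meet and no segment belongs to two pairs. Choose a common point in each pair, and let $Q$ be the set of these nodes. The segments of $G$ are classified as follows.
\begin{itemize}
\item The long segments and the paired segments are \emph{primary}.
\item Any other segment that contains an end of a primary segment is \emph{secondary}.
\item The remaining segments are \emph{free}.
\end{itemize}
By maximality, the segments that are not primary are pairwise disjoint. Consequently no end of a primary or secondary segment lies on a free one. The primary and secondary segments thus form a configuration $H$ on a subset of $\Gamma$. It is called the \emph{core} of $G$.

Let $n$ be the number of long segments, $\nu=|Q|$, and $r$ the number of secondary segments. The number of segments of the core is
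\begin{equation}
  \label{eq:h}
  h=n+2\nu+r\leq3n+6\nu.
\end{equation}

For each secondary segment, select one end of a primary segment lying on it. Let $R$ be the list of the selected ends together with their positions. The \emph{record} of $G$ is the triple $(\cI,Q,R)$, where $\cI$ is the family of trunks. Given $\cI$ and $Q$, the primary curves are known. A selected end is then one of at most $m$ nodes, counted outwards from the end of the trunk or from the point of $Q$. Hence the number of possible lists $R$ of size $r$ is at most
\begin{equation}
  \label{eq:R}
  \binom{2n+4\nu}{r}m^r.
\end{equation}
A node lies on exactly two curves. So the record determines all the curves of the core, and a point on each of their segments. By Proposition~\ref{prop:pinned} with $a\equiv s$, the cores that occur with a given record have total weight at most $C^h$.

\subsection{The free segments}

Define the \emph{deficit} of a trunk $I$ as
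\begin{equation*}
  \delta(I)=sk-(\text{number of nodes on }I),
\end{equation*}
and put $\Delta(\cI)=\sum_{I\in\cI}\delta(I)$. Fix a record and a core $H$ that occurs with it, and write $\Delta=\Delta(\cI)$. Each of the $k-h$ other curves $\gamma$ is divided by $H$ into some number $d_\gamma$ of pieces. The free segment of $\gamma$ is a union of consecutive pieces. If it has $i+1$ pieces, it carries $i$ X-vertices, because no end of a core segment lies on it. The configurations with this record and this core therefore have total weight at most
\begin{equation*}
  z^{X(H)}\prod_\gamma\frac{d_\gamma}{1-z}.
\end{equation*}
The sum of the numbers $d_\gamma-1$ is at most the sum, over the core segments, of their numbers of nodes. Hence
\begin{equation*}
  \sum_\gamma d_\gamma\leq k+2mh+skn-\Delta.
\end{equation*}
Apply the inequality $y\leq e^{y-1}$ to $y=d_\gamma/(sm)$. Using $e^{k/m}\leq m$, then $\beta\geq m/e$ and \eqref{eq:h}, one gets
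\begin{align*}
  \prod_\gamma\frac{d_\gamma}{1-z}
  &\leq\beta^{k-h}\exp\left(\frac{k+2mh+skn-\Delta}{sm}\right)\\
  &\leq\beta^{k-h}\,m^{n+1}e^{2h}e^{-\Delta/(sm)}\\
  &\leq m\beta^k\,e^{3h}\,m^{-2\nu-r}\,e^{-\Delta/(sm)}.
\end{align*}
Sum over the cores, and then over $R$. The factor $m^{-r}$ cancels the factor $m^r$ in \eqref{eq:R}, and the binomial coefficients add up to $4^{n+2\nu}$. In view of \eqref{eq:h}, there is a constant $C_1$ such that
\begin{equation}
  \label{eq:product}
  W_z(\Gamma)\leq1+m\beta^k
  \left(\sum_Q\left(\frac{C_1}{m^2}\right)^{|Q|}\right)
  \left(\sum_{\cI}C_1^{|\cI|}e^{-\Delta(\cI)/(sm)}\right).
\end{equation}
Here $Q$ runs over all sets of nodes, and $\cI$ runs over the trunk families of the configurations that were not discarded. There are at most $sk^2$ nodes, so the sum over $Q$ is at most $\exp(C_1sk^2/m^2)=e^{O(\log^2k)}$. The upper bound of Theorem~\ref{thm:count} now follows from the next lemma.

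\subsection{The trunks}

\begin{lemma}
  \label{lem:trunks}
  The sum over $\cI$ in \eqref{eq:product} is at most $e^{O(m)}$.
\end{lemma}

\begin{proof}
  Let $\gamma_I$ be the curve of a trunk $I$. For $\gamma\in\Gamma$, put $\delta(\gamma,I)=s-|\gamma\cap I|$ if $\gamma\neq\gamma_I$, and $\delta(\gamma_I,I)=s$. Then
  \begin{equation}
    \label{eq:deficit}
    0\leq\delta(\gamma,I)\leq s,\qquad\sum_{\gamma\in\Gamma}\delta(\gamma,I)=\delta(I),\qquad s\leq\delta(I)\leq sk.
  \end{equation}
  Let $I$ and $J$ be trunks on distinct curves. The sets $\gamma_I\cap J$ and $\gamma_J\cap I$ are contained in $\gamma_I\cap\gamma_J$, and their intersection is $I\cap J$. Hence
  \begin{equation}
    \label{eq:pair}
    \delta(\gamma_I,J)+\delta(\gamma_J,I)\geq s-|I\cap J|.
  \end{equation}

  We first order the trunks. Let $\cI$ be a family occurring in \eqref{eq:product}, and consider any $i>k^{3/4}$ of its members. For each such member $I$, let $v(I)$ be the sum of $\delta(\gamma_I,J)$ over the other $i-1$ members $J$. A point common to two trunks is a vertex of the configuration. So \eqref{eq:pair} gives, for large $k$,
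  \begin{equation*}
    \sum_Iv(I)\geq s\binom{i}{2}-k^{4/3}-2k\geq\frac{2}{5}si^2.
  \end{equation*}
  Since $v(I)\leq si$, at least $i/5$ of these members satisfy $v(I)\geq si/5$. Let $n=|\cI|$. Choosing $I_n,I_{n-1},\ldots$ in turn, we find at least $n!/5^n$ orderings $(I_1,\ldots,I_n)$ of $\cI$ such that
  \begin{equation}
    \label{eq:order}
    \sum_{j<i}\delta(\gamma_{I_i},I_j)\geq\frac{si}{5}\qquad\text{whenever }k^{3/4}<i\leq n.
  \end{equation}

  Next we count these ordered families. Fix $n\geq1$ and an integer $\Delta$ with $sn\leq\Delta\leq sk^2$. Let $N(n,\Delta)$ be the number of families in \eqref{eq:product} with $n$ members and total deficit $\Delta$. Suppose that $I_1,\ldots,I_{i-1}$ have been chosen, with total deficit at most $\Delta$. If $i>k^{3/4}$, then by \eqref{eq:deficit} and \eqref{eq:order} at most $5\Delta/(si)$ curves can carry $I_i$. If $i\leq k^{3/4}$, there are at most $k\leq k\cdot5\Delta/(si)$ possible curves.

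  A trunk $I$ on a given curve is determined by the numbers $\alpha$ and $\alpha'$ of milestones that lie before and after it. It misses at least $m(\alpha+\alpha')$ nodes of that curve, so $\delta(I)\geq m(\alpha+\alpha')$. The sum of $e^{-\delta(I)/(2sm)}$ over the possible trunks on a given curve is therefore at most $c=(1-e^{-1/(2s)})^{-2}$.

  Put $y=\Delta/(2sm)$. Give each ordered family the weight $\prod_ie^{-\delta(I_i)/(2sm)}=e^{-y}$. Summing successively over $I_n,\ldots,I_1$ yields
  \begin{equation*}
    \frac{n!}{5^n}\,N(n,\Delta)\,e^{-y}\leq k^{k^{3/4}}\prod_{i=1}^n\frac{5c\Delta}{si}
    =k^{k^{3/4}}\frac{(10cmy)^n}{n!}.
  \end{equation*}
  Since $y^ne^{-y}\leq n!$, it follows that
  \begin{equation*}
    N(n,\Delta)\,e^{-\Delta/(sm)}\leq k^{k^{3/4}}\frac{(50cm)^n}{n!}.
  \end{equation*}
  Multiply by $C_1^n$, sum over $n$ and $\Delta$, and add the empty family. The sum over $\cI$ is at most $1+sk^2\,k^{k^{3/4}}e^{50cC_1m}$. This is $e^{O(m)}$, because $k^{3/4}\log k=o(m)$.
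\end{proof}

\section{Proof of Theorem \ref{thm:poisson}}
\label{app:poisson}

By \eqref{eq:m}, $(m/e)^k\leq e^{O(\log k)}m^k/m!$. So the upper bound $\beta^ke^{O(m)}$ provides a constant $C_2=C_2(s,z)\geq1$ such that every $s$-pattern with $k\geq0$ curves satisfies
\begin{equation*}
  W_z(\Gamma)\leq C_2\sum_{j\geq0}\frac{C_2^j}{j!}(\kappa j)^k.
\end{equation*}
Indeed the term $j=m$ suffices when $k$ is large, and the term $j=1$ suffices for the other values of $k$. Since $\mean y^{|\GG|}=e^{\lambda(y-1)}$,
\begin{equation*}
  \mean\left[K^{|\GG|}W_z(\GG)\right]\leq C_2\sum_{j\geq0}\frac{C_2^j}{j!}e^{\kappa K\lambda j}
  =C_2\exp\left(C_2e^{\kappa K\lambda}\right).
\end{equation*}
This proves the first inequality.

For the second one, use the curves of Section~\ref{app:lower}. Let $\Lambda$ be uniform with mass $1$ on the bars and uniform with mass $\lambda-1$ on the meanders. Condition on the number $j$ of bars and use \eqref{eq:wj}:
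\begin{equation*}
  \mean W_z(\GG)\geq\sum_{j\geq0}\frac{e^{-1}}{j!}e^{(\lambda-1)(w_j-1)}
  \geq\exp\left(e^{\kappa(\lambda-1)}-O(\lambda)\right).
\end{equation*}
For large $\lambda$, the logarithm of the right-hand side is at least $\frac12e^{-\kappa}e^{\kappa\lambda}$.

\section{Proof of Theorem \ref{thm:degree}}
\label{app:degree}

Assume the first statement. Let $b=KC$, where $C$ is the constant of Proposition~\ref{prop:degree}, and define
\begin{equation*}
  M(u)=\int b^{a(\gamma)}e^{ua(\gamma)}\;\Lambda(d\gamma),
\end{equation*}
which is finite for every $u$. Put $M_0=M(0)$. Expand the expectation according to the number $k$ of curves and apply Proposition~\ref{prop:degree}. Write $j=|S|$ and $r=k-1-j$. There are $k!/(j!\,r!)$ pairs $(\gamma,S)$ with $|S|=j$, and each of the $r$ other curves contributes a factor $M_0$. Therefore
\begin{multline*}
  e^\lambda\mean\left[K^{a(\GG)}W_z(\GG)\right]\\
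  \leq1+\sum_{j,r\geq0}\frac{1}{j!\,r!}\iint b^{a(\gamma)}a(\gamma)^j\,b^{a(S)}\bigl(1+a(S)\bigr)^rM_0^r\;\Lambda^j(dS)\,\Lambda(d\gamma).
\end{multline*}
Summing over $r$ and integrating over $S$ leaves
\begin{equation*}
  1+e^{M_0}\int b^{a(\gamma)}\sum_{j\geq0}\frac{\bigl(a(\gamma)M(M_0)\bigr)^j}{j!}\;\Lambda(d\gamma)
  =1+e^{M_0}M\bigl(M(M_0)\bigr),
\end{equation*}
which is finite. Thus the second statement holds. It implies the third one, because $|\GG|\leq a(\GG)$ and $\nt\leq W_z$.

For the last implication, we claim that every pattern satisfies
\begin{equation}
  \label{eq:star}
  \nt(\Gamma)\geq\sum_{\gamma\in\Gamma}\ \prod_{\gamma'\in\Gamma\setminus\{\gamma\}}|\gamma\cap\gamma'|.
\end{equation}
Choose a curve $\gamma$ and a node of $\gamma\cap\gamma'$ on every other curve $\gamma'$. Draw the whole of $\gamma$. Then treat the other curves in a fixed order. On each of them, start from the chosen node and follow the orientation, until a segment already drawn is met again or the curve ends.

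Each end of a segment drawn earlier is an end of its curve or a node between two curves already treated. So the current curve passes through none of these ends, and only T-vertices are created. In the resulting configuration, $\gamma$ is the only curve whose initial end belongs to its segment. The chosen nodes are the initial ends of the other segments. Distinct choices thus give distinct configurations, which proves \eqref{eq:star}.

Taking expectations in \eqref{eq:star} gives
\begin{equation*}
  \mean\left[K^{|\GG|}\nt(\GG)\right]
  \geq e^{-\lambda}\sum_{k\geq1}\frac{K^k}{(k-1)!}\int\rho^{k-1}\,d\Lambda
  =Ke^{-\lambda}\int e^{K\rho}\,d\Lambda.
\end{equation*}
Hence the third statement implies the fourth. If $a\leq c(1+\rho)$, the fourth implies the first.

\end{document}
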